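# Near-Linear-Time Training of All One-versus-All Logistic Classifiers in Any Dimension, at Bounded Radius and Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of training $K$ one-versus-all (OVA) linear classifiers on a single data matrix $X$. Warm starts shorten each training run, but every label still reads all of $X$. We show that this can be avoided for the L2-regularized logistic loss. Suppose that the samples have norm at most one and that the optimal classifiers lie within distance $R\ge1$ of a common warm start. Our randomized algorithm, OVA-Sketch, removes a $1-\epsilon$ fraction of the warm start's objective gap for every label, in total expected time
$$\tilde O\big(\kappa\,(R/\epsilon)^{O(1)}\,((1+C)|X|+K+W)\big).$$
Here $|X|$ is the size of the sparse data matrix, $C$ is the weight of the loss, $W$ is the Hamming weight of a given spanning tree of the labels, and $\kappa\le e^{R+1}$ is a curvature ratio. For fixed $R$, $C$ and $\epsilon$ the time is near-linear in the input, whatever the dimension and the label frequencies. The classifiers are returned in a compact implicit form, from which test scores can be estimated to additive error $\epsilon$. A similar bound holds for the squared hinge loss when the warm start's scores are bounded away from $\pm1$ and lie between them.

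**Keywords:** One-versus-All Classification, Warm Starts, Sketching

## 1 Introduction

Extreme classification deals with problems in which the numbers of samples $N$, features $D$ and labels $K$ are all large. One-versus-all (OVA) training fits a separate linear classifier for each label. It is among the most accurate linear methods for such problems [2], but it is expensive: evaluating every classifier once on every sample already takes $NK$ operations.

The $K$ subproblems are closely related. They share the data matrix, and their label vectors differ in few places. Fang, Cheng, Hsieh and Friedlander [1] exploit this by solving a "fake" all-negative problem first and passing solutions down a Hamming spanning tree of the labels. This reduces the number of iterations per label. Each iteration still reads the whole data set, so the total remains at least $K$ passes. Their work raises a more basic question: can $K$ related classifiers be trained for roughly the price of one?

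We answer this question for the L2-regularized logistic loss, at fixed accuracy and fixed loss weight, when the samples have bounded norm and the solutions lie within bounded distance of a common warm start. The bounded-norm assumption of [1], applied also to the fake label, implies the last condition. Our algorithm, OVA-Sketch, solves polylogarithmically many linear systems that are shared by all labels. After that, a label costs polylogarithmic time per coordinate in which it differs from its parent in the tree. The dimension enters only through the size of the input, so the result covers high-dimensional sparse data.

The idea is that each classifier is close to a ridge-regression update of the warm start in which a few targets have been corrected. The corrections can be found from small sketches of an inverse Hessian, without forming the classifier.

The result has a price. The classifiers are implicit, the dependence on $1/\epsilon$ is a polynomial of high degree, and the factor $\kappa$ can be exponential in the radius. This is a paper about complexity, and we report no experiments.

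## 2 Related Work

We group earlier work by the way it avoids the cost of $K$ full training runs. We know of no earlier algorithm that approximates all $K$ logistic OVA optima in near-linear total time on arbitrary high-dimensional data, even for fixed radius and accuracy.

**2.1 Tree-based and embedding-based approaches.** Label trees such as Parabel [3] train quickly by changing the model. Hsu et al. [4] compress sparse label vectors and solve logarithmically many regression problems; see [5] for a recent analysis of label embeddings. For linear least squares, the solution is linear in the labels, so compression commutes with training. This fails for the logistic loss, and these methods do not approximate its OVA optimum.

**2.2 OVA-based approaches.** DiSMEC [2] distributes the $K$ runs over many cores. The initializations of [1] and of Schultheis and Babbar [6] shorten each run. PPDSparse [7] is fast when the primal and dual solutions are sparse, which we do not assume. Slice [8] restricts each label to a shortlist of negatives. Agarwal et al. [9] precondition all classes with one least-squares matrix, as we do, but compute full gradients.

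**2.3 Sensitivity analysis and sketching.** Influence functions and single Newton steps approximate a model after a small change in the data. Their error is determined by the instance and cannot be chosen by the user; see Rubinstein and Hopkins [10]. Gunn [11] sketches higher-order Taylor expansions of a learning algorithm to predict the effect of deleting a few samples, under a stability assumption on the expansion. Our algorithm needs no convergent expansion.

We borrow several tools.

- Spielman and Srivastava [12] sketch an inverse matrix with logarithmically many solves. Their method handles the quadratic part of our problem.
- Van den Brand et al. [13] use heavy-hitter sketches to find the large entries of a matrix-vector product inside an optimization method.
- We use CountSketch [14] with bit tests [15], Maurey's sampling argument [16], and a form of Bach's self-concordance condition [17].

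What is new is a gradient method for the nonlinear problem that runs entirely on sketches shared by all labels.

## 3 Proposed Method

**3.1 Problem Setup.** The matrix $X\in\mathbb R^{N\times D}$ has rows $x_i$, and $|X|=\mathrm{nnz}(X)+N+D$. The label vectors are $y_1,\dots,y_K\in\{-1,+1\}^N$. A further vector $y_0$ plays the role of the fake label. The $k$-th subproblem is to minimize
$$f_k(w)=\tfrac12\|w\|^2+C\sum_{i=1}^N\ell(y_{k,i}\,x_i^Tw).\tag{3.1}$$
Its minimizer is $w_k^*$ and its minimum is $f_k^*$. Until §3.5 the loss is $\ell(t)=\ln(1+e^{-t})$.

The labels are given by $y_0$ and a tree on $\{0,\dots,K\}$. Each edge lists the coordinates in which its endpoints differ, and $W$ is the total length of these lists. The usual sparse input format is the star with $y_0=-\mathbf 1$. In that case $W=N\overline L$, where $\overline L$ is the average number of labels per sample.

**Assumptions:**

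- $\|x_i\|\le1$ for all $i$.
- We are given a warm start $w_0$ and a number $R\ge1$ such that $\|w_k^*-w_0\|\le R$ for $k=1,\dots,K$.

Section 4 explains how to obtain $w_0$ and $R$. Put $t_i=x_i^Tw_0$ and
$$\kappa=\min\big\{e^{R+1},\ \max_i e^{|t_i|}\big\}.$$

We fix an accuracy $\epsilon\in(0,\frac12)$ and a failure probability $\delta\in(0,\frac12)$. Arithmetic, elementary functions and random draws have unit cost. The notation $\tilde O$ hides powers of $\log(NDK(1+C)/\delta)$, and every exponent $O(1)$ is an absolute constant. Unmarked norms are Euclidean, and $\|v\|_H^2=v^THv$.

**3.2 Key Observations.** For $\lambda\ge1$ define
$$c_i=C\ell''(t_i),\qquad A=\mathrm{diag}(\sqrt{c_i})\,X,\qquad H_\lambda=\lambda I+A^TA,\qquad b_k=-\nabla f_k(w_0).$$
Thus $H_1$ is the Hessian at the warm start. It is the same for every label.

LEMMA 3.1. *There are functions $\psi_1,\dots,\psi_N$ with $\psi_i(0)=\psi_i'(0)=0$ and*
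$$0\le\psi_i''\le\kappa,\qquad c_i\psi_i''\le2C,\qquad|\psi_i''(z)-1|\le|\psi_i'(z)|\quad\text{for all }z,\tag{3.2}$$
*with the following property. For a label $k$, put*
$$Q_\lambda(v)=\frac\lambda2\|v\|^2+\sum_ic_i\psi_i(x_i^Tv),\qquad F_\lambda(v)=Q_\lambda(v)-b_k^Tv.$$
*Then $F_1(v)=f_k(w_0+v)-f_k(w_0)$ whenever $\|v\|\le R+1$. Moreover, $b_k-b_p=\frac C2X^T(y_k-y_p)$ for all labels $k,p$.*

All proofs are in the supplementary material. Write $r_i(z)=\psi_i'(z)-z$. Then
$$\nabla F_\lambda(v)=H_\lambda v-b_k+X^T\rho(v),\qquad\rho_i(v)=c_i\,r_i(x_i^Tv).\tag{3.3}$$
All the nonlinearity is in $\rho(v)$. Condition (3.2) gives $|r_i|\le\psi_i$, and hence $\|\rho(v)\|_1\le Q_\lambda(v)$. So $X^T\rho(v)$ can be approximated by a combination of a few samples, however large $N$ and $D$ are.

The same bound on total loss limits how much curvature the samples can gain or lose. As a result, the problem is well conditioned relative to $H_\lambda$, with no dependence on $\kappa$.

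LEMMA 3.2. *Let $a\ge1$ and $M=300a^6$. Suppose that $E_\lambda:=b_k^TH_\lambda^{-1}b_k\le a^2\lambda$. Then every $v$ in the convex set $\mathcal U=\{v:F_\lambda(v)\le0\}$ satisfies*
$$\|v\|_{H_\lambda}^2\le M\lambda,\qquad\nabla^2F_\lambda(v)\succeq H_\lambda/M,\qquad\nabla^2F_\lambda(v')\preceq MH_\lambda\ \text{ whenever }\|v'-v\|\le1.$$

Frequent labels may violate the hypothesis at $\lambda=1$. For them we raise $\lambda$. The resulting bias is small compared with their large initial gap. These observations lead to our main result.

THEOREM 3.1. *Under the assumptions of §3.1, OVA-Sketch runs in expected time*
$$\tilde O\big(\kappa\,(R/\epsilon)^{O(1)}\,((1+C)|X|+K+W)\big).$$
*For each label it returns numbers $\lambda_k$ and $\alpha_k$ and a vector $s_k\in\mathbb R^N$ with $\tilde O((R/\epsilon)^{O(1)})$ nonzeros. With probability at least $1-\delta$, the classifiers*
$$\hat w_k=w_0+H_{\lambda_k}^{-1}(\alpha_kb_k-X^Ts_k)$$
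*satisfy, for all $k=1,\dots,K$,*
$$f_k(\hat w_k)-f_k^*\le\epsilon\,\big(f_k(w_0)-f_k^*\big).\tag{3.4}$$

REMARK 1. *With a linearly convergent solver, the bound in [1, Theorem 3.2] is $K$ times a logarithmic number of passes over the data. For fixed $R$, $C$ and $\epsilon$, Theorem 3.1 needs the work of polylogarithmically many passes in total, plus $\tilde O(K+W)$. The error is measured against the actual gap of each label, however small that gap is.*

A dense weight matrix has $KD$ entries and in general cannot be written down in this time. Any single $\hat w_k$ can be expanded by one linear solve, but prediction does not require this.

THEOREM 3.2. *Within the same time, OVA-Sketch also computes $O(\log(2+CN))$ matrices $J_\lambda\in\mathbb R^{d\times D}$ and vectors $h_1,\dots,h_K\in\mathbb R^d$, where $d=\tilde O((R/\epsilon)^{O(1)})$. For every fixed $x\in\mathbb R^D$, with probability at least $1-\delta$, both (3.4) and*
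$$\big|\,x^Tw_0+\langle J_{\lambda_k}x,\,h_k\rangle-x^T\hat w_k\,\big|\le\epsilon\|x\|$$
*hold for all $k$.*

REMARK 2. *The output is therefore an embedding model. Encoding a test point takes time $\tilde O(d\cdot\mathrm{nnz}(x))$, and each label is then scored in time $O(d)$. To cover $n$ test points at once, replace $\delta$ by $\delta/n$.*

**3.3 Sketching the Inverse Hessian.** Let $P$ be a matrix with $D$ columns. A *sketch of $P$ at scale $\lambda$* is a matrix $G\approx PH_\lambda^{-1}$, stored together with $GX^T$ and $Gb_0$. Each row costs one linear solve, for which we use randomized coordinate descent [18].

LEMMA 3.3. *Given $\lambda\ge1$, $p\in\mathbb R^D$ and $\beta\in(0,\frac12)$, one can compute $H_\lambda^{-1}p$ to Euclidean error $\beta\|p\|$, with probability at least $1-\beta$, in expected time $\tilde O((1+C)|X|\log(1/\beta))$.*

By Lemma 3.1, we can update $Gb_k$ along a tree edge using one stored column of $GX^T$ per changed coordinate. For
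$$v=H_\lambda^{-1}(\alpha b_k-X^Ts),\tag{3.5}$$
we can then compute $G(\alpha b_k-X^Ts)\approx Pv$ in time $O(1+\mathrm{nnz}(s))$ per row. This gives linear measurements of $v$ without forming $v$.

We use two kinds of measurement. The first estimates inner products. Let $V_\lambda$ be $\sqrt\lambda I$ stacked on top of $A$, so that $V_\lambda^TV_\lambda=H_\lambda$. Let $\Pi$ have $d=O(\beta^{-2}\log(1/\delta'))$ rows of independent uniform entries $\pm1/\sqrt d$. By [19] and polarization, any fixed vectors $p,q$ satisfy
$$|\langle\Pi p,\Pi q\rangle-\langle p,q\rangle|\le\beta\|p\|\|q\|\tag{3.6}$$
with probability at least $1-\delta'$.

The second kind finds the samples whose scores have moved noticeably. The following version of CountSketch tolerates inexact solves.

LEMMA 3.4. *Given $Z,\eta>0$ and $\delta'\in(0,\frac12)$, there is a random matrix $\Phi\in\{0,\pm1\}^{m\times N}$, with $m=O((1+Z^2/\eta^2)\log^3(2N/\delta'))$, and a decoder running in time $O(m\log(2N/\delta'))$, such that the following holds. For each fixed $z$ with $\|z\|\le Z$, with probability at least $1-\delta'$, the decoder maps every vector within $\ell_\infty$-distance $\eta/8$ of $\Phi z$ to a vector $\hat z$ for which*

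- *$\hat z$ has at most $m$ nonzeros;*
- *each $\hat z_i$ lies between $0$ and $z_i$, and $|\hat z_i-z_i|\le\eta$.*

**3.4 OVA-Sketch: Training All Labels from Shared Sketches.** The algorithm runs gradient descent on $F_\lambda$, preconditioned by $H_\lambda$, with $\rho(v)$ replaced by a sparse estimate $\sigma$. By (3.3), a step is
$$v^+=(1-\gamma)v+\gamma H_\lambda^{-1}(b_k-X^T\sigma),$$
which preserves the form (3.5). To obtain $\sigma$, we sample the data according to curvature, recover the large score changes in the sample, and sparsify the result.

Let $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2(1+2CN)\rceil}\}$. The parameters, which we have not optimized, are
$$a=\frac{12R^2}\epsilon,\qquad M=300a^6,\qquad\gamma=\frac1{3M^2},\qquad T=\Big\lceil3M^3\ln\frac{4M}\epsilon\Big\rceil,$$
$$\delta'=\frac\delta{10K(T+|\Lambda|)},\qquad L=\ln\frac{2D}{\delta'},\qquad\zeta^2=\frac\epsilon{16M^3},\qquad\eta=\frac\zeta{6M},$$
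$$\tau=\frac{\zeta^2\lambda}{108\,\kappa ML},\qquad Z^2=\frac{2M\lambda}\tau,\qquad n_0=\Big\lceil\frac{324M^3L}{\zeta^2}\Big\rceil.$$
Only $\tau$ depends on $\lambda$. We apply (3.6) with $\beta=\epsilon/(2\sqrt M)$. All random choices below are independent.

---
**Algorithm 1** OVA-Sketch: preprocessing

For each $\lambda\in\Lambda$:

1. Draw $\Pi$ and $\Pi'$ as in (3.6). Build sketches $G_{\lambda,0}$ of $\Pi V_\lambda$ and $J_\lambda$ of $\Pi'V_\lambda$.
2. For $j=1,\dots,T$:
   - Put each $i$ in a set $S$ with probability $\min(1,c_i/\tau)$.
   - Store the weights $\tilde c_i=\max(c_i,\tau)$ for $i\in S$ and $\tilde c_i=0$ otherwise.
   - Draw $\Phi$ as in Lemma 3.4. Build a sketch $G_{\lambda,j}$ of $\Phi X_S$, where $X_S$ is $X$ with the rows outside $S$ set to zero.

---
**Algorithm 2** OVA-Sketch: training

Traverse the tree depth-first from label $0$, maintaining $y_k$ and $Gb_k$ for every sketch $G$. On first reaching a label $k\ge1$:

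1. Let $\lambda$ be the smallest element of $\Lambda$ with $\|G_{\lambda,0}b_k\|\le\frac a2\sqrt\lambda$, or the largest element if there is none. Set $\alpha=0$ and $s=0$.
2. For $j=1,\dots,T$, using the weights and decoder stored for $(\lambda,j)$:
   - Decode $\hat z$ from $G_{\lambda,j}(\alpha b_k-X^Ts)$, and set $\hat\rho_i=\tilde c_i\,r_i(\hat z_i)$.
   - Draw $n_0$ indices with probabilities proportional to $|\hat\rho_i|$. Let $\sigma$ be the average of $\|\hat\rho\|_1\,\mathrm{sign}(\hat\rho_i)\,\mathbf e_i$ over the draws, where $\mathbf e_i$ is the $i$-th coordinate vector. If $\hat\rho=0$, let $\sigma=0$.
   - Set $\alpha\leftarrow(1-\gamma)\alpha+\gamma$ and $s\leftarrow(1-\gamma)s+\gamma\sigma$.
3. Output $(\lambda_k,\alpha_k,s_k)=(\lambda,\alpha,s)$ and $h_k=J_\lambda(\alpha b_k-X^Ts)$.

---

Algorithm 1 uses the number $K$ but not the vectors $y_1,\dots,y_K$. Two lemmas justify Algorithm 2. The first shows that the chosen scale is large enough for Lemma 3.2 and small enough to cause little bias.

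LEMMA 3.5. *Let $g=f_k(w_0)-f_k^*$. Suppose that $\big|\|G_{\lambda,0}b_k\|-\sqrt{E_\lambda}\big|\le\frac14\sqrt{E_\lambda}+\frac14$ for every $\lambda\in\Lambda$. Then the chosen $\lambda$ satisfies $E_\lambda\le a^2\lambda$ and $(\lambda-1)R^2\le\epsilon g$.*

The second bounds the gradient error in one step.

LEMMA 3.6. *Suppose that $E_\lambda\le a^2\lambda$, and fix $v\in\mathcal U$. Outside an event of probability at most $4\delta'$ over $S$, $\Phi$ and the $n_0$ draws, the following holds. If the decoder's input is within $\ell_\infty$-distance $\eta/8$ of $\Phi X_Sv$, then*
$$\|X^T(\sigma-\rho(v))\|_{H_\lambda^{-1}}\le\zeta\|v\|_{H_\lambda}.$$

**3.5 The Squared Hinge Loss.** The analysis uses the loss only through Lemma 3.1. That lemma has a counterpart for the squared hinge when the warm start keeps every sample inside the margin.

THEOREM 3.3. *Let $\ell(t)=\max(0,1-t)^2$. In addition to the assumptions of §3.1, suppose that $\max_i|x_i^Tw_0|\le1-\theta$ for a given $\theta\in(0,1]$. Then Theorems 3.1 and 3.2 hold with $\kappa=1$ and with $R/\theta$ in place of $R$, after the rescaling described in §A.8.*

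## 4 Running Time in Standard Regimes

We now take the logistic loss, $y_0=-\mathbf 1$ and the star tree. As the warm start we use any $w_0$ with $\|\nabla f_0(w_0)\|\le1$, that is, an approximate solution of the fake problem. Stochastic dual coordinate ascent [20] finds one in expected time $\tilde O((1+C)|X|)$. The same bound holds for any inverse-polynomial tolerance.

COROLLARY 4.1. *Assume $\|x_i\|\le1$ and let $B\ge1$. In each case below, the guarantees of Theorems 3.1 and 3.2 are achieved in expected time $\tilde O((1+C)|X|+K+N\overline L)$ multiplied by the stated factor.*

| Case | Condition | Factor |
|---|---|---|
| (a) | $\lVert w_k^*\rVert\le B$ for $k=0,\dots,K$ | $e^{B}(B/\epsilon)^{O(1)}$ |
| (b) | every label has at most $n$ positives | $e^{Cn}((1+Cn)/\epsilon)^{O(1)}$ |
| (c) | $\sum_ix_i=0$, $w_0=0$, and $\lVert w_k^*\rVert\le B$ for $k\ge1$ | $(B/\epsilon)^{O(1)}$ |

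*In case (b), within the same bound, the estimated scores of a fixed test point $x$ are within $\epsilon\|x\|$ of the exact OVA scores $x^Tw_k^*$ for all $k$, with probability at least $1-\delta$.*

Case (a) is the norm assumption of [1, Lemma 3.1], including the fake label. Case (b) covers tail labels with no assumption on the solutions. Case (c) shows that on centered data the dependence on the norm is polynomial.

Because the running time is linear in $\kappa$, the gain extends to a growing radius. Suppose that $C$ and $\epsilon$ are fixed, $K+W=O(|X|)$, and $R\le(1-c)\ln K$ for a constant $c>0$. Then the time is $\tilde O(K^{1-c}|X|)$, polynomially less than $K$ passes.

Two regimes are not covered. With an intercept feature and a radius of about $\ln N$ or more, $\kappa$ can be close to $N$, and Theorem 3.1 gives no saving. For the squared hinge with an intercept, the fake solution tends to place samples near the kink [6], and Theorem 3.3 is then not useful.

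## 5 Conclusion

We asked whether $K$ OVA classifiers can be trained for about the cost of one. For the L2-regularized logistic loss with bounded samples, and with fixed radius, loss weight and accuracy, they can, in any dimension. The labels share a warm start and a small set of sketches of its inverse Hessian, and each label then pays only for its Hamming distance to its parent. It remains open to reduce the polynomial factors to a practical size, to improve the dependence on $\kappa$, and to handle nonsmooth regularizers.

## A Supplementary Material

When $k$ and $\lambda$ are fixed we write $b=b_k$, $H=H_\lambda$, $F=F_\lambda$ and $z_i=x_i^Tv$. By $\nabla^2F(v)$ we mean $\lambda I+\sum_ic_i\psi_i''(z_i)x_ix_i^T$. We need only that $\psi_i'$ is the integral of $\psi_i''$, so $\psi_i''$ may have jumps. We often use $x_ix_i^T\preceq I\preceq H/\lambda$.

### A.1 Proof of Lemma 3.1

Let $\phi(t)=\ln(2\cosh(t/2))$. For $y=\pm1$ we have $\ell(yt)=\phi(t)-yt/2$. This gives the formula for $b_k-b_p$. Also, $\phi''(t)=\ell''(t)=1/(4\cosh^2(t/2))$ and $|\phi'''|\le\phi''$.

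Let $\bar z$ be the point of $[-R-1,R+1]$ nearest to $z$. Define $\psi_i$ by $\psi_i(0)=\psi_i'(0)=0$ and
$$\psi_i''(z)=\phi''(t_i+\bar z)/\phi''(t_i).$$
For $|z|\le R+1$ we get $c_i\psi_i(z)=C[\phi(t_i+z)-\phi(t_i)-\phi'(t_i)z]$, which proves the identity for $F_1$.

The function $\ln\psi_i''$ is 1-Lipschitz, vanishes at $0$, and is constant beyond $\pm(R+1)$. Hence $\psi_i''\le e^{R+1}$. Also $\psi_i''\le\cosh^2(t_i/2)\le e^{|t_i|}$ and $c_i\psi_i''\le C/4$. Finally, integrating $|\psi_i'''|\le\psi_i''$ from $0$ to $z$ gives $|\psi_i''(z)-1|\le|\psi_i'(z)|$. ∎

We record two consequences. The point $v^*=w_k^*-w_0$ is interior to the ball of radius $R+1$, so it minimizes the convex function $F_1$ globally. Since $b=\nabla Q_1(v^*)$ and $\nabla^2Q_1\preceq(1+2CN)I$,
$$\min F_1=-g,\qquad\|b\|\le(1+2CN)R.\tag{A.1}$$

### A.2 Proof of Lemma 3.2

We first collect the scalar consequences of (3.2).

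LEMMA A.1. *Let $\psi=\psi_i$ and $r=r_i$. For all $z$:*

1. $|r(z)|\le\psi(z)$.
2. *$\min(z^2,|z|)\le e\,\psi(z)$, and $\psi(z)\le z^2$ if $|z|\le1$.*
3. $1\le2\psi''(z)+17\psi(z)$.
4. *$\psi''(z')\le e\,(2+4\psi(z))$ whenever $|z'-z|\le1$.*

*Proof.* The hypotheses are unchanged by the reflection $z\mapsto-z$, so assume $z\ge0$. Integrating $|\psi''-1|\le\psi'$ gives part 1.

The inequalities $1-\psi'\le\psi''\le1+\psi'$ give $1-e^{-z}\le\psi'(z)\le e^z-1$. Therefore
$$e^{-z}+z-1\le\psi(z)\le e^z-1-z.$$
For $z\le1$ the right side is at most $z^2$. The left side equals $z^2\int_0^1(1-u)e^{-uz}du$, which is at least $z^2/e$ for $z\le1$. For $z\ge1$, convexity gives $\psi(z)\ge z\psi(1)\ge z/e$. This proves part 2.

If $\psi'(z)\le\frac12$, then $\psi''(z)\ge\frac12$. Otherwise $z\ge\ln\frac32$, and part 2 gives $\psi(z)\ge(\ln\frac32)^2/e\ge\frac1{17}$. This proves part 3.

Since $\psi''\le1+|\psi'|$, the function $\ln(1+|\psi'|)$ is 1-Lipschitz on $\mathbb R$. Hence $\psi''(z')\le e(1+|\psi'(z)|)$. By parts 1 and 2, $|\psi'(z)|\le z+\psi(z)\le1+(e+1)\psi(z)$. This proves part 4. ∎

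Now let $v\in\mathcal U$, and put $\Gamma=Q_\lambda(v)/\lambda$ and $p=\|v\|_H/\sqrt\lambda$. Since $Q_\lambda(v)\le b^Tv\le\sqrt{E_\lambda}\|v\|_H$, we have $\Gamma\le ap$.

Also $|z_i|\le\|v\|\le\sqrt{2\Gamma}$. Part 2 gives $z_i^2\le e\max(1,\sqrt{2\Gamma})\,\psi_i(z_i)$. Multiplying by $c_i$, summing, and including the ridge term yields
$$p^2\le e\,\Gamma\max(1,\sqrt{2\Gamma}).$$
If $\Gamma\ge\frac12$, this and $\Gamma^2\le a^2p^2$ give $\Gamma\le2e^2a^4$. So in all cases $\Gamma\le15a^4$, and then $p^2\le15e\sqrt{30}\,a^6\le M$.

Next, $\sum_ic_i\psi_i(z_i)x_ix_i^T\preceq\Gamma\lambda I$. Part 3 therefore gives
$$H\preceq\lambda I+2\sum_ic_i\psi_i''(z_i)x_ix_i^T+17\Gamma\lambda I\preceq(2+17\Gamma)\nabla^2F(v).$$
For $\|v'-v\|\le1$, part 4 gives
$$\nabla^2F(v')\preceq\lambda I+2eA^TA+4e\Gamma\lambda I\preceq(2e+4e\Gamma)H.$$
Both $2+17\Gamma$ and $2e+4e\Gamma$ are at most $M$. ∎

### A.3 Proof of Lemma 3.3

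Let $Y=\lambda I+AA^T$ and $\xi^*=Y^{-1}Ap$. Then $H^{-1}p=(p-A^T\xi^*)/\lambda$ and $\|\xi^*\|_Y\le\|p\|$.

Start from $\xi=0$. In each step, choose $i$ with probability $Y_{ii}/\mathrm{tr}\,Y$ and minimize $\|\xi-\xi^*\|_Y^2$ over the $i$-th coordinate. This lowers the squared error by $(Y(\xi-\xi^*))_i^2/Y_{ii}$. The expected decrease is
$$\frac{\|Y(\xi-\xi^*)\|^2}{\mathrm{tr}\,Y}\ge\frac\lambda{\mathrm{tr}\,Y}\|\xi-\xi^*\|_Y^2.$$
After $\lceil3(\mathrm{tr}\,Y/\lambda)\ln(1/\beta)\rceil$ steps, the expected squared error is at most $\beta^3\|p\|^2$. By Markov's inequality, $\|A^T(\xi-\xi^*)\|\le\|\xi-\xi^*\|_Y\le\beta\|p\|$ with probability at least $1-\beta$. We return $(p-A^T\xi)/\lambda$.

If $A^T\xi$ is maintained, a step on coordinate $i$ takes time $\tilde O(1+\mathrm{nnz}(x_i))$. That coordinate is chosen $O((Y_{ii}/\lambda)\log(1/\beta))$ times in expectation. Since $\psi_i''(0)=1$, condition (3.2) gives $c_i\le2C$, so $Y_{ii}/\lambda\le1+2C$. Summing over $i$ proves the time bound. ∎

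### A.4 Proof of Lemma 3.4

Write the indices with $n_b=\lceil\log_2(N+1)\rceil$ bits. In one repetition, hash them independently and uniformly into $m_0=\lceil256(2n_b+1)Z^2/\eta^2\rceil$ buckets, and give them independent random signs.

Each bucket has $2n_b+1$ counters. One holds the signed sum of all $z_i$ in the bucket. For each bit position and bit value, another holds the signed sum over the indices in the bucket having that value.

Fix $i$. In each counter of its bucket, the contribution of the other indices has second moment at most $Z^2/m_0$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ all these contributions have magnitude at most $\eta/8$. In that case call the repetition *good* for $i$. With $O(\log(2N/\delta'))$ repetitions, with probability at least $1-\delta'$, a strict majority are good for every $i$. The counters form the rows of $\Phi$.

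In a good repetition, each observed counter of the bucket is within $\eta/4$ of the contribution of $i$ alone. If $|z_i|>\eta/2$, comparing the magnitudes of the two counters at each bit position therefore reveals $i$.

The decoder reads one candidate from every bucket in this way and discards invalid indices. For each candidate $i$ it takes the median, over repetitions, of its bucket's total multiplied by its sign. This median is within $\eta/4$ of $z_i$. The decoder moves it toward zero by $\eta/4$, stopping at zero, and calls the result $\hat z_i$. Then $\hat z_i$ lies between $0$ and $z_i$, and within $\eta/2$ of $z_i$. Every other coordinate has $|z_i|\le\eta/2$ and is set to zero. ∎

### A.5 Proof of Lemma 3.5

For the largest $\lambda\in\Lambda$, (A.1) gives $\sqrt{E_\lambda}\le\|b\|/\sqrt\lambda\le R\sqrt\lambda$. So this scale passes the test. For the chosen scale,
$$\tfrac34\sqrt{E_\lambda}\le\tfrac a2\sqrt\lambda+\tfrac14,$$
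which implies $E_\lambda\le a^2\lambda$.

The second claim is trivial if $\lambda=1$. Otherwise $\mu=\lambda/2$ failed the test, so $\frac54\sqrt{E_\mu}+\frac14>\frac a2\sqrt\mu$. Since $a\ge24$, this gives $\sqrt{E_\mu}\ge\frac a3\sqrt\mu$.

Take $v=\sqrt{\mu/E_\mu}\,H_\mu^{-1}b$. Then $\|v\|_{H_\mu}^2=\mu$, so $\|v\|\le1$. Lemma A.1(2) gives $Q_1(v)\le\|v\|_{H_\mu}^2=\mu$. Hence
$$g\ge-F_1(v)\ge\sqrt{\mu E_\mu}-\mu\ge\Big(\frac a3-1\Big)\mu\ge\frac{a\lambda}{12}=\frac{R^2\lambda}\epsilon.\qquad∎$$

### A.6 Proof of Lemma 3.6

We bound the errors from sampling, decoding and sparsifying in turn.

*Sampling.* We use the matrix Bernstein inequality [21, Theorem 1.4]. If $Y_i$ are independent, centered, symmetric $D\times D$ matrices with $\|Y_i\|\le\chi$ and $\|\sum_i\mathbb EY_i^2\|\le\nu$, then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge\xi\Big)\le2D\exp\Big(-\frac{\xi^2/2}{\nu+\chi\xi/3}\Big).$$

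Fix weights $\omega_i\in[0,\kappa]$ with $\sum_ic_i\omega_ix_ix_i^T\preceq MH$, and let
$$Y_i=(\tilde c_i-c_i)\,\omega_i\,H^{-1/2}x_ix_i^TH^{-1/2}.$$
We have $\mathbb E\tilde c_i=c_i$, $|\tilde c_i-c_i|\le\tau$ and $\mathrm{Var}\,\tilde c_i\le\tau c_i$. So we may take $\chi=\tau\kappa/\lambda$ and $\nu=\chi M$. For $\xi=\zeta/6$, the exponent has magnitude at least $\xi^2/(3\chi M)=L$. Thus, with probability at least $1-\delta'$,
$$-\frac\zeta6H\preceq\sum_i(\tilde c_i-c_i)\,\omega_i\,x_ix_i^T\preceq\frac\zeta6H.\tag{A.2}$$

Apply (A.2) twice, with $\omega_i=1$ and with $\omega_i=q_i:=\int_0^1\psi_i''(uz_i)\,du$. The second choice is allowed by Lemma 3.2, because the segment from $0$ to $v$ lies in $\mathcal U$. Note that $\psi_i'(z_i)=q_iz_i$.

Put $\tilde\rho_i=\tilde c_ir_i(z_i)=\tilde c_i(q_i-1)z_i$ and $\tilde P=\sum_i\tilde c_iq_ix_ix_i^T$. The two applications give
$$\|X^T(\tilde\rho-\rho(v))\|_{H^{-1}}\le\frac\zeta3\|v\|_H,\qquad\tilde P\preceq2MH,\qquad\sum_i\tilde c_iz_i^2\le2\|v\|_H^2.\tag{A.3}$$

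*Decoding.* Since $\tilde c_i\ge\tau$ on $S$, (A.3) and Lemma 3.2 give $\|X_Sv\|^2\le2M\lambda/\tau=Z^2$. Lemma 3.4 therefore applies to $X_Sv$, and fails with probability at most $\delta'$.

For $i\in S$, the value $\hat z_i$ lies between $0$ and $z_i$. On that interval $|r_i'|\le|\psi_i'|\le|\psi_i'(z_i)|$. Hence $|\hat\rho_i-\tilde\rho_i|\le\eta\,\tilde c_iq_i|z_i|$, and this holds trivially for $i\notin S$. For every vector $h$, Cauchy–Schwarz gives
$$|h^TX^T(\hat\rho-\tilde\rho)|\le\eta\sum_i\tilde c_iq_i|z_i||x_i^Th|\le\eta\sqrt{v^T\tilde Pv}\sqrt{h^T\tilde Ph}\le2M\eta\|v\|_H\|h\|_H.$$
Therefore
$$\|X^T(\hat\rho-\tilde\rho)\|_{H^{-1}}\le\frac\zeta3\|v\|_H.\tag{A.4}$$

*Sparsifying.* For $i\in S$, Lemma A.1(1) and convexity give
$$|r_i(\hat z_i)|\le\psi_i(\hat z_i)\le\psi_i(z_i)\le q_iz_i^2.$$
Thus $\|\hat\rho\|_1\le v^T\tilde Pv\le2M\|v\|_H^2\le2M^{3/2}\sqrt\lambda\,\|v\|_H$.

The vector $X^T\sigma$ is an average of $n_0$ independent vectors, each with mean $X^T\hat\rho$ and norm at most $\|\hat\rho\|_1$. Its expected distance from the mean is at most $\|\hat\rho\|_1/\sqrt{n_0}$. Changing one draw changes that distance by at most $2\|\hat\rho\|_1/n_0$. By McDiarmid's inequality, with probability at least $1-\delta'$ the distance is at most
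$$\frac{1+\sqrt{2L}}{\sqrt{n_0}}\|\hat\rho\|_1\le3\sqrt{L/n_0}\,\|\hat\rho\|_1.$$
Since $H\succeq\lambda I$,
$$\|X^T(\sigma-\hat\rho)\|_{H^{-1}}\le6M^{3/2}\sqrt{L/n_0}\,\|v\|_H\le\frac\zeta3\|v\|_H.\tag{A.5}$$

Adding the first bound in (A.3) to (A.4) and (A.5) proves the lemma. ∎

### A.7 Proof of Theorems 3.1 and 3.2

*Accuracy of the solves.* We require the following for all labels and scales, all $x$, and all $u$ with $\|u\|_{H_\lambda^{-1}}^2\le M\lambda$. Compared with the exact matrices $PH_\lambda^{-1}$, the computed sketches change

- $G_{\lambda,0}b_k$ by at most $\frac14$ in norm;
- each coordinate of $G_{\lambda,j}u$ by at most $\eta/8$;
- $\langle J_\lambda x,J_\lambda u\rangle$ by at most $\epsilon\|x\|/2$.

The norms of $b_k$, of these vectors $u$, and of the rows of the matrices $P$ are bounded by a polynomial in $N$, $D$, $1+C$ and $R/\epsilon$. So it suffices to run Lemma 3.3 with a tolerance that is inverse polynomial in these quantities, in $1/\delta$, and in the number of rows. All solves then succeed with probability at least $1-\delta/2$.

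*Random events.* Apply (3.6) to $p=q=V_\lambda H_\lambda^{-1}b_k$, whose norm is $\sqrt{E_\lambda}$. Together with the first requirement above, this gives the hypothesis of Lemma 3.5.

For each label, the chosen scale and the iterate entering step $j$ are independent of the sample, the matrix $\Phi$ and the draws used in that step. So Lemma 3.6 applies conditionally on them, as long as the iterate lies in $\mathcal U$. We use (3.6) once more per label for prediction. The total failure probability of these events is at most $K(4T+|\Lambda|+1)\delta'\le\delta/2$. Assume from now on that nothing fails.

*Convergence.* Fix a label and its chosen $\lambda$. Let $v_\lambda$ minimize $F$, and put
$$g_\lambda=-F(v_\lambda),\qquad\mathcal E(v)=F(v)-F(v_\lambda),\qquad\epsilon'=\frac\epsilon{2M}.$$
Thus $\mathcal U=\{v:\mathcal E(v)\le g_\lambda\}$, and the first iterate $v=0$ lies in $\mathcal U$.

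By Lemma 3.2, $F$ is $(1/M)$-strongly convex on $\mathcal U$ in the $H$-norm. For $v\in\mathcal U$ this gives
$$\|\nabla F(v)\|_{H^{-1}}^2\ge\frac2M\mathcal E(v),\qquad\|v-v_\lambda\|_H^2\le2M\mathcal E(v).$$
Applying the second inequality to both $v$ and $0$ yields $\|v\|_H^2\le8Mg_\lambda$.

Suppose that the current iterate $v$ lies in $\mathcal U$. The next one is
$$v^+=v-\gamma H^{-1}(\nabla F(v)+\Delta),\qquad\Delta=X^T(\sigma-\rho(v)),$$
and $\|\Delta\|_{H^{-1}}\le\zeta\|v\|_H$ by Lemma 3.6. Lemma 3.2 also gives
$$\|\nabla F(v)\|_{H^{-1}}\le M\|v-v_\lambda\|_H\le2M\sqrt{M\lambda}.$$
Hence $\|v^+-v\|\le\gamma(2M+1)\sqrt M\le1$. By Lemma 3.2 again, the Hessian along the step is at most $MH\preceq H/\gamma$. Therefore
$$\mathcal E(v^+)\le\mathcal E(v)-\frac\gamma2\|\nabla F(v)\|_{H^{-1}}^2+\frac\gamma2\|\Delta\|_{H^{-1}}^2\le\Big(1-\frac\gamma M\Big)\mathcal E(v)+\frac\gamma M\cdot\frac{\epsilon'}2g_\lambda,$$
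where we used $4M^2\zeta^2=\epsilon'/2$. In particular, $v^+\in\mathcal U$. By induction, the last iterate $\hat v$ satisfies
$$\mathcal E(\hat v)\le\Big(e^{-\gamma T/M}+\frac{\epsilon'}2\Big)g_\lambda\le\epsilon'g_\lambda.$$

*Return to the original objective.* Adding $F_\lambda(v_\lambda)\le F_\lambda(v^*)$ and $F_1(v^*)\le F_1(v_\lambda)$ shows that $\|v_\lambda\|\le\|v^*\|\le R$ when $\lambda>1$. When $\lambda=1$ the two points coincide.

Also $g_\lambda\le b^Tv_\lambda\le a\sqrt\lambda\sqrt{M\lambda}\le M\lambda$. Since $F$ is $\lambda$-strongly convex in the Euclidean norm,
$$\|\hat v-v_\lambda\|^2\le2\epsilon'g_\lambda/\lambda\le1.$$
So $\|\hat v\|\le R+1$, and Lemma 3.1 applies to $\hat w_k=w_0+\hat v$. Using $F_1\le F_\lambda$, $g_\lambda\le g$ and Lemma 3.5,
$$f_k(\hat w_k)-f_k(w_0)=F_1(\hat v)\le F_\lambda(v^*)+\epsilon'g\le-g+\frac{\lambda-1}2R^2+\epsilon'g\le-g+\epsilon g.$$
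This is (3.4).

*Prediction.* Put $u=H\hat v$, so that $h_k=J_\lambda u$. The vectors $p=V_\lambda H^{-1}x$ and $q=V_\lambda H^{-1}u$ are independent of $\Pi'$. They satisfy
$$\langle p,q\rangle=x^T\hat v,\qquad\|p\|\le\|x\|/\sqrt\lambda,\qquad\|q\|=\|\hat v\|_H\le\sqrt{M\lambda}.$$
By (3.6), $\langle\Pi'p,\Pi'q\rangle$ is within $\epsilon\|x\|/2$ of $x^T\hat v$. The inexact solves add at most $\epsilon\|x\|/2$.

*Running time.* We have $Z^2/\eta^2=O(\kappa M^4L/\zeta^4)$, so $m=\tilde O(\kappa(R/\epsilon)^{O(1)})$. The quantities $T$, $n_0$ and $d$ are $\tilde O((R/\epsilon)^{O(1)})$. Logarithms of $\kappa$ are absorbed because $\ln\kappa\le R+1$.

The sketches have $|\Lambda|(Tm+2d)$ rows in total. Each row takes one solve and $O(|X|)$ further work. The traversal crosses each edge twice, so it costs $O(K+W)$ per row.

Each $s$ has at most $Tn_0$ nonzeros. The remaining work per label is therefore $\tilde O(T(m+d)(1+Tn_0))$. Every term is at most linear in $\kappa$, and their sum is the stated bound. ∎

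### A.8 Proof of Theorem 3.3

Write $w=w_0+\theta v$, and define
$$c_i=2C,\qquad b_k=-\nabla f_k(w_0)/\theta,\qquad\psi_i''(z)=\mathbf 1\{y_{k,i}(t_i+\theta z)<1\},$$
with $\psi_i(0)=\psi_i'(0)=0$. Then for every $v$,
$$F_1(v)=\big(f_k(w_0+\theta v)-f_k(w_0)\big)/\theta^2,$$
and the minimizer of $F_1$ has norm at most $R/\theta$.

If $\psi_i''(z)=0$, then $|\psi_i'(z)|=(1-y_{k,i}t_i)/\theta\ge1$. Hence (3.2) holds with $\kappa=1$.

Every sample is inside the margin at $w_0$, so $\nabla f_k(w_0)=w_0+2CX^T(Xw_0-y_k)$. Thus $b_k-b_p=(2C/\theta)X^T(y_k-y_p)$, and the sketches of $b_k$ can again be updated along the tree.

The functions $\psi_i$ now depend on the label, but $c_i$ and $H_\lambda$ do not. Algorithm 1 does not use $\psi_i$, and Algorithm 2 can evaluate it because it maintains $y_k$. The preceding proofs therefore apply with radius $R/\theta$. The output classifier is $w_0+\theta\hat v$, and $h_k$ is multiplied by $\theta$. ∎

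### A.9 Proof of Corollary 4.1

Each $f_k$ is 1-strongly convex. Hence $\|w_k^*-w_0\|\le\|\nabla f_k(w_0)\|$ and $f_k(w_0)-f_k^*\le\frac12\|\nabla f_k(w_0)\|^2$.

(a) We have $\|w_0\|\le\|w_0^*\|+1\le B+1$. So we may take $R=2B+1$, and $\kappa\le e^{B+1}$.

(b) By Lemma 3.1, $\|\nabla f_k(w_0)\|\le1+Cn$. So we may take $R=1+Cn$, and $\kappa\le e^{Cn+2}$. For the last claim, run the algorithm with accuracy $\epsilon_1=\epsilon^2/(4R^2)$. Then
$$\|\hat w_k-w_k^*\|^2\le2\big(f_k(\hat w_k)-f_k^*\big)\le\epsilon_1R^2=\epsilon^2/4.$$
Theorem 3.2 adds a score error of at most $\epsilon_1\|x\|\le\epsilon\|x\|/2$.

(c) Here $\nabla f_0(0)=\frac C2\sum_ix_i=0$, so $w_0=0$ solves the fake problem exactly. We may take $R=B$, and $\kappa=1$. ∎
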